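# Order Doubling in Continuous-Time Models of Subharmonic Oscillation: Sharp Bounds for Models Linear in the Feedback Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

The least order of a continuous-time model that predicts subharmonic oscillation in an $N$-state DC-DC converter is determined. The models considered are those whose characteristic polynomial is linear in the feedback weights and the ramp slope. The sampled-data dynamics is assumed controllable. A model is called exact if it always gives the correct small-signal stability verdict and shows period doubling at half the switching frequency.

When all weights are tunable, the least order of an exact model is $N+1$ for $N\le2$ and $2N$ for $N\ge3$. For a generic family with at least four tunable weights and a stable member, it is either $N+1$ or $2N$. The larger value occurs when the stability boundary contains a double pole at $-1$. For approximate models with all weights tunable, any sufficiently small tolerance on the oscillatory poles is shown to cost a number of extra states proportional to $N$, for large $N$. The results are applied to average current-mode control.

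## 1 Introduction

A DC-DC converter undergoes period-doubling bifurcation (PDB) when a sampled-data pole passes through $-1$. In continuous time, this oscillation takes a *pair* of poles at $\pm j\omega_s/2$, where $\omega_s$ is the switching frequency. A continuous-time model is therefore expected to need more states than the converter. This paper determines how many.

Earlier models are of two kinds. The first kind modifies the plant once and then closes the loop around it. Ridley's model of peak current-mode control (PCMC) [2] adds one state through a quadratic sampling gain, and the method was carried over to average current-mode control (ACMC) in [3]. A related construction from describing functions is given in [4]. Such models are convenient for design, but they are approximate.

The second kind "lifts" the *closed-loop* sampled-data dynamics by a matrix logarithm [5]. Fang [1] showed that the model of [3] misses an instability in ACMC and that the lifted model finds it. The lifted model must be recomputed for each design, and its order jumps between four and six in the examples of [1]. Fang argued that lifting one fixed pole is inadequate in ACMC, because the poles move and exchange partners. This leaves open whether some better model of the first kind, with a few extra states, could be exact.

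The closest known obstruction is that a simple negative eigenvalue rules out a real matrix logarithm [5, 6]. It concerns one design at a time. The later papers [7, 8] give closed-form PDB conditions but no bound on model order. Linear maps that preserve stability of polynomials are characterized in [9]. Here the map must also preserve instability, and its least degree is sought.

Four results are obtained for models of the first kind, assuming controllability. First, if all weights are tunable, one extra state gives an exact model only for $N\le2$. For $N\ge3$ the dimension must be *doubled*, and doubling is enough. Second, for generic families with at least four weights and a stable member, a double pole at $-1$ decides between $N+1$ and $2N$. Third, the least order is found for ACMC with fixed compensator poles. Fourth, a lower bound of the same multiplicative form is proved for approximate models.

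The lower bounds are the main contribution. The model of order $2N$ is Ridley's approximation applied to every pole. The model of order $N+1$ uses the frequency warping behind the lossless discrete integrator [10] and the related stability tests [11].

## 2 Sampled-Data Dynamics and Gain-Linear Models

### 2.1 Exact Characteristic Polynomial

The switching model of [1] is used. The state $x\in\mathbf R^N$ obeys $\dot x=A_1x+B_1u$ until the signal $y=Cx+\text{const}$ meets the ramp $h(t)$. It then obeys $\dot x=A_2x+B_2u$ until the end of the period $T$.

Fix a periodic orbit $x^0(t)$ with switching instant $d$. The weights $C$ and the ramp slope $\dot h(d)$ are tunable, and the constant is adjusted to keep $d$ fixed. Put

$$b=\dot x^0(d^-)-\dot x^0(d^+),\qquad \mu=\dot h(d)-C\dot x^0(d^-).$$

By [1, Eq. (3)], the sampled-data poles are the eigenvalues of

$$\Phi=e^{A_2(T-d)}(I+bC/\mu)e^{A_1d}.\tag{1}$$

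Let $\Phi_0=e^{A_2(T-d)}e^{A_1d}$ and $b_0=e^{A_2(T-d)}b$. Then

$$\chi(z):=\mu\det(zI-\Phi)=\mu\det(zI-\Phi_0)-Ce^{A_1d}\operatorname{adj}(zI-\Phi_0)b_0.\tag{2}$$

This is the numerator of $\dot h(d)-S(z)$, where $S$ is the S plot of [1].

*The pair $(\Phi_0,b_0)$ is assumed controllable throughout.* Then (2) is a linear bijection from the pairs $(C,\dot h(d))$ to the real polynomials of degree at most $N$. Each such polynomial is called a *design*. A design is *stable* if $\mu\ne0$ and all its zeros lie in $|z|<1$.

As in the S plot, stability is read from (1), without checking for other crossings of the ramp. Example 2 shows that the main lower bound also applies among designs with a single crossing.

Scale time so that $\omega_s/2=1$, that is, $T=\pi$. A design is also represented by

$$q(w)=(1-w)^N\chi\Big(\frac{1+w}{1-w}\Big)=\sum_{i=0}^Nq_iw^i=e(w^2)+w\,o(w^2).\tag{3}$$

One has $q_N=(-1)^N\chi(-1)$. The design is stable exactly when $q$ has degree $N$ and is Hurwitz, meaning that all its zeros have negative real parts.

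A design is *resonant* if $q$ is Hurwitz of degree $N-2$. It then has a double pole at $-1$, and its other poles are stable.

### 2.2 Gain-Linear Models

A *family* is a linear space $V$ of designs. Tuning the ramp slope and the weights of $v-1$ independent sensed signals gives a family of dimension $v$. The *full family* has $v=N+1$.

A *gain-linear model*, or simply a model, is a linear map from $V$ to real polynomials $P(s)$. Its *order* $n$ is the largest degree that occurs. It *accepts* a design if $P$ is Hurwitz of degree $n$. The model is *exact* if:

- **(E1)** it accepts precisely the stable designs;
- **(E2)** $P(j)=0$ whenever $\chi(-1)=0$.

For instance, take any rational plant $\mathbf n(s)/p(s)$ with $N$ outputs that does not depend on the tuned quantities. Close the loop through $C$ and a modulator gain $1/(\dot h(d)-C\zeta)$, where $\zeta$ is a fixed vector. The characteristic polynomial

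$$P=(\dot h(d)-C\zeta)\,p-C\mathbf n$$

is gain-linear. This covers the state-space average model, with or without a sampling gain. The plant may depend arbitrarily on the circuit values and the duty cycle. It may also be improper, as Ridley's current loop is.

Condition (E2) is the criterion used in [1] to decide whether a predicted oscillation is a PDB. Some condition of this kind is needed. The choice $P=q$ satisfies (E1) with order $N$, but shows PDB as a real pole passing through infinity.

### 2.3 Regular Families

Regard $q_i$, $e(Y)$ and $o(Y)$ as linear functionals on $V$. For $N\ge3$, call $V$ *regular* if

- $q_N,q_{N-1},e(Y),o(Y)$ are linearly independent over $\mathbf C$ for every complex $Y$, and
- $q_N,q_{N-1},q_{N-2},q_{N-3}$ are linearly independent.

The full family is regular. So is a generic family with $v\ge5$, because the $4\times v$ matrices of deficient rank have codimension $v-3\ge2$, while $Y$ is a single parameter. A regular family with $v=4$ must have $N=3$, since the determinant of the first four functionals is then a polynomial in $Y$ of degree $N-3$ without zeros.

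## 3 Two Explicit Models

Let $\rho=1+s^2$ and $c>0$. Define

$$P^{\rm I}(s)=\sum_{i=0}^Nq_i(cs)^i\rho^{\lceil (N-i)/2\rceil},\qquad P^{\rm II}(s)=\sum_{i=0}^Nq_i(cs)^i\rho^{N-i}.\tag{4}$$

Both equal $q_N(cj)^N$ at $s=j$, so both satisfy (E2). With $c=\pi/2$, the second model replaces $w=\tanh(sT/2)$ by $cs/\rho$, which is Ridley's approximation.

The Hermite–Biehler theorem [12, Ch. XV] is used in the following form. Split a real polynomial $p$ of degree $n\ge1$ into the part with the parity of $n$ and the remaining part. Then $p$ is Hurwitz if and only if $p(0)p'(0)>0$ and the two parts have, respectively, $n$ and $n-1$ simple zeros on the imaginary axis that strictly interlace.

**Theorem 1.** *Let $V$ contain a stable design.*

*(a) The model $P^{\rm II}$ is exact and has order $2N$.*

*(b) If $N\le2$, the model $P^{\rm I}$ is exact and has order $N+1$.*

*(c) Suppose that no design in $V$ with $\mu\ne0$ has a multiple pole at $-1$ and all its poles in $|z|\le1$. Then $P^{\rm I}$ is exact, with order $N+1$, for all sufficiently large $c$.*

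*Proof.* (a) If $q_0q_N=0$, the design is not stable, and $P^{\rm II}$ vanishes at $0$ or $j$. Otherwise

$$P^{\rm II}=q_N\prod_l(cs-w_l\rho),$$

where the $w_l$ are the zeros of $q$. Its $2N$ zeros solve $s+1/s=c/w_l$. The real parts of $s$ and $w_l$ therefore have the same sign.

(b) Write $q=q^a+q^b$, where $q^a$ has the parity of $N$. Then $P^{\rm I}=\rho G+F$, with the polynomials

$$F=\rho^{N/2}q^a(cs/\sqrt\rho),\qquad G=\rho^{(N-1)/2}q^b(cs/\sqrt\rho).$$

The map $s\mapsto cs/\sqrt\rho$ takes the segment $(-j,j)$ monotonically onto the imaginary axis. The two lowest coefficients of $P^{\rm I}$ are $q_0$ and $cq_1$.

If $q$ is stable, the $N$ zeros of $F$ and the $N-1$ zeros of $G$ interlace on this segment. The zeros of $\rho G$ and $F$ then interlace as well. Hence $P^{\rm I}$ is Hurwitz of degree $N+1$.

Conversely, let $q$ be accepted. If $\pm j$ are the outermost zeros of $\rho G$, the same argument in reverse shows that $q$ is stable. Therefore, for a wrongly accepted design, $G$ has a zero $j\omega$ with $\omega>1$. By interlacing, so does $F$. For $N\le2$ this is impossible, because $G$ is a nonzero multiple of $1$ or $s$.

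(c) By the last paragraph, for a wrongly accepted design both $q^a$ and $q^b$ have a zero of modulus greater than $c$. Suppose such designs exist along a sequence $c\to\infty$. Normalize them and take a subsequence converging to some $q^*\ne0$ in $V$.

The large zeros force $q^*_N=q^*_{N-1}=0$. The polynomials $P^{\rm I}(s/c)$ converge to $q^*(s)$, so by Hurwitz's theorem $q^*$ has no zero with positive real part. This is a design excluded by the hypothesis. □

A large $c$ distorts the frequency scale. Part (c) concerns only the stability verdict and the PDB frequency.

## 4 Lower Bounds for Exact Models

In Sections 4.1 and 4.2, $V$ is regular. Write $P(s)=E(s^2)+sO(s^2)$, and let $p_n$ be the coefficient of $s^n$. Define the following spaces of functionals on $V$:

$$U_X=\operatorname{span}\{E(X),O(X)\},\quad W_Y=\operatorname{span}\{e(Y),o(Y)\},\quad W_\infty=\operatorname{span}\{q_N,q_{N-1}\}.$$

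Also put

$$\Omega(X)=E(X)\wedge O(X),\qquad \gamma(Y)=e(Y)\wedge o(Y).$$

The vector polynomial $\Omega$ has degree at most $n-1$. The vector polynomial $\gamma$ has degree $N-1$, has no zeros, and has leading coefficient $\pm q_N\wedge q_{N-1}$. Regularity gives

$$W_Y\cap W_\infty=0\quad\text{for finite }Y.\tag{5}$$

A nonzero functional $\ell$ lies in only finitely many $W_Y$. Otherwise $\ell\wedge\gamma\equiv0$, which contradicts (5).

### 4.1 Model and Converter Frequencies Are Rationally Related

A *Neimark patch* is a semialgebraic set of dimension $v-1$ consisting of boundary points of the stable set with $q_0q_N\ne0$. Each of its points has a nonzero imaginary zero, so it lies in the annihilator $W_Y^\perp$ for some $Y<0$. By the preceding paragraph, a patch meets every hyperplane in dimension at most $v-2$. The standard properties of semialgebraic dimension [13, Sec. 2.8] are used below.

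**Lemma.** *Suppose (E1) holds on an open set containing a Neimark patch. Then $\Omega\not\equiv0$, and there is a nonconstant real rational function $\phi$ such that*

$$U_X\subset W_{\phi(X)}\ \text{ for all }X,\qquad p_n\in W_{\phi(\infty)}.\tag{6}$$

*If $N=3$, it may be necessary first to exchange $q_1$ and $q_2$ in the model.*

*Proof.* **Step 1: $\Omega\not\equiv0$.** Let $\bar P$ belong to an accepted design. Its parts $\bar E$ and $\bar O$ are coprime, because a Hurwitz polynomial cannot vanish at both $s$ and $-s$.

If $\Omega\equiv0$, then $E\bar O=O\bar E$ for every design. Hence $P$ is a polynomial multiple of $\bar P$, and by degree a constant multiple. The rejected designs then form a hyperplane, which cannot contain the patch.

**Step 2: a dimension count.** A point of the patch is rejected, but is a limit of accepted designs. Thus $p_n=0$, or $P(0)=0$, or $q\in U_X^\perp$ for some $X<0$.

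Since some design is accepted, the functionals $p_n$ and $P(0)$ are nonzero, and $U_X\ne0$ for $X<0$. After finitely many hyperplanes are removed, the patch is therefore covered by the spaces

$$W_Y^\perp\cap U_X^\perp,\qquad X,Y<0,\quad\Omega(X)\ne0.$$

Such a space has dimension $v-4+i$, where $i=\dim(W_Y\cap U_X)$. For some $i$, the union of the corresponding spaces has dimension $v-1$. The pairs $(X,Y)$ with this $i$ then form a set of dimension at least $3-i$, so $i$ is 1 or 2. In either case infinitely many different planes $U_X$ occur, since each $U_X^\perp$ has dimension $v-2$.

**Step 3: the case $i=1$.** The polynomial $\Omega(X)\wedge\gamma(Y)$ vanishes on an open set, hence identically. Each plane $U_X$ therefore meets every $W_Y$, including $W_\infty$. By (5), for each finite $Y$ it is the sum of a line in $W_\infty$ and a line in $W_Y$.

Take two different such planes $U$ and $U'$. The space $\Sigma=W_\infty+U+U'$ has dimension at least three and lies in every $W_\infty+W_Y$ with $Y$ finite.

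If $\dim\Sigma=3$, the line $\Sigma\cap W_Y$ lies in both $U$ and $U'$. Then the line $U\cap U'$ lies in every $W_Y$, which is impossible. Hence $\dim\Sigma=4$ and $\Sigma$ contains every $W_Y$. These planes span all functionals on $V$, so $v=4$ and $N=3$.

Now $W_Y=\operatorname{span}\{q_0+Yq_2,\ q_1+Yq_3\}$. A plane meeting $W_0$, $W_1$ and $W_\infty$ has the form

$$\operatorname{span}\{\alpha q_0+\beta q_1,\ \alpha q_2+\beta q_3\}.$$

Exchanging $q_1$ and $q_2$ turns it into $W_{\beta/\alpha}$.

**Step 4: construction of $\phi$.** In both cases, infinitely many different planes $U_X$ are now of the form $W_Y$. Consider the map $Y\mapsto[\gamma(Y)]$ from the Riemann sphere to projective space. By (5), its value at $\infty$ is taken nowhere else. With $\xi=1/Y$, a basis of $W_Y$ near $\infty$ is

$$q_N+\xi q_{N-2}+\cdots,\qquad q_{N-1}+\xi q_{N-3}+\cdots.\tag{7}$$

By the second regularity condition, the map has nonzero derivative at $\infty$. It thus has degree one onto its image curve, and has a real rational inverse.

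The point $[\Omega(X)]$ lies on this curve for infinitely many $X$, and hence wherever it is defined. Composing with the inverse gives a nonconstant $\phi$ with $U_X=W_{\phi(X)}$ for all but finitely many $X$. Taking limits gives (6). □

### 4.2 A Double Pole at $-1$ Forces Order $2N$

**Theorem 2.** *Let $V$ be regular and contain a stable design.*

*(a) Every exact gain-linear model has order at least $N+1$.*

*(b) If $V$ contains a resonant design, every exact gain-linear model has order at least $2N$. For $v\ge5$, this holds even if (E1) is required only in a neighborhood of that design.*

*Proof.* (a) The functionals $q_0,q_{N-1},q_N$ are independent. So the convex set $\{q_0>0,\ q_N>0\}$ contains a stable design and also an open set of unstable ones. The stability boundary disconnects it, and therefore contains a Neimark patch. Apply the Lemma.

For $N=3$, stability means that all $q_i$ have the same strict sign and $q_1q_2>q_0q_3$. The exchange of $q_1$ and $q_2$ thus preserves exactness, and (6) may be assumed.

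Write $\phi=\phi_1/\phi_2$ in lowest terms, with degree $k$. By (6),

$$\Omega(X)=\nu(X)\cdot\phi_2(X)^{N-1}\gamma(\phi(X))$$

for a scalar rational function $\nu$. The second factor is a vector polynomial of degree $k(N-1)$ without zeros. Hence $\nu$ is a polynomial.

By (E2), both $E(-1)$ and $O(-1)$ are multiples of $q_N$, so $\nu(-1)=0$. Comparing degrees gives

$$n\ge k(N-1)+2.\tag{8}$$

This proves (a).

(b) Near a resonant design $g$, there is an analytic factorization

$$q=(1+\beta w+\alpha w^2)\,\tilde g(w),$$

where $\tilde g$ is Hurwitz of degree $N-2$ and $\alpha=\beta=0$ at $g$. Since

$$q_N=\alpha\tilde g_{N-2},\qquad q_{N-1}=\beta\tilde g_{N-2}+\alpha\tilde g_{N-3},$$

the functions $\alpha,\beta$ are part of a local analytic coordinate system on $V$. The stable designs form the *quadrant* $\alpha>0,\ \beta>0$. The face $\beta=0,\ \alpha>0$ is a Neimark patch, so (6) and (8) also hold under the local hypothesis.

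Suppose $n<2N$. Then $k=1$ by (8). The space $U_{-1}$ is spanned by $q_N$, so (5) and (6) give $\phi(-1)=\infty$. Since $k=1$, the function $\phi$ is finite everywhere else, including at $\infty$.

Consider $p_n$, $P(0)$, and the generators of $U_X$ at the finitely many negative zeros $X\ne-1$ of $\Omega$. Each is a nonzero element of some $W_Y$ with $Y$ finite, so none lies in $W_\infty$. Move $g$ slightly within $W_\infty^\perp$ so that none vanishes at $g$. The design remains resonant.

For every other negative $X\ne-1$, one has $U_X=W_{\phi(X)}$. This plane does not annihilate $g$, since the polynomials $e$ and $o$ of $g$ are coprime. Therefore the model polynomial $P_g$ has degree $n$ and has no zeros on the imaginary axis except $\pm j$.

These two zeros are simple. To see this, expand $P(s)$ near $s=j$ in the basis (7), with $\xi=1/\phi(s^2)$. Let $a_1(s)$ and $a_2(s)$ be the analytic coefficients. Since $P(j)$ is a nonzero multiple of $q_N$, one has $a_1(j)\ne0$ and $a_2(j)=0$. Hence

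$$P_g'(j)=a_1(j)\,\xi'(j)\,g_{N-2}\ne0.$$

The design $g$ is a limit of accepted designs, so the other zeros of $P_g$ have negative real parts. Near $g$, the accepted set is thus $\{\sigma<0\}$, where the analytic function $\sigma$ is the real part of the zero near $j$.

It is a standard fact that one analytic inequality cannot define a quadrant. Indeed, fix the other coordinates and write $\sigma=\alpha^l\sigma_1(\alpha,\beta)$ with $\sigma_1(0,\beta)\ne0$ for small $\beta\ne0$. For $\beta>0$, acceptance changes across $\alpha=0$, so $l$ is odd. Then $\sigma$ also changes sign across $\alpha=0$ for $\beta<0$, and an unstable design is accepted. This contradicts (E1). □

**A free oscillation frequency does not help.** Replace (E2) by the requirement that $P$ have *some* zero $j\omega\ne0$ whenever $q$ is Hurwitz of degree $N-1$, and let $V$ contain such a design. It lies in no $W_Y^\perp$, so (6) makes $-\omega^2$ one of the finitely many zeros of $\Omega$. One fixed $\omega$ then serves an open part of the hyperplane $q_N=0$, and hence all of it. Rescaling $s$ restores (E2).

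**The generic dichotomy.** Among regular families, containing a resonant design is an open condition. The hypothesis of Theorem 1(c) is also open, by compactness. If that hypothesis fails, an arbitrarily small change of $V$ produces a resonant design. Consequently, for a generic family with $v\ge5$ and a stable member, *the least order is $2N$ if the family contains a resonant design, and $N+1$ otherwise.* In particular, four weights can force order $2N$, however large $N$ is.

### 4.3 Least Orders for Full Feedback and for ACMC

In ACMC with a strictly proper compensator, the slope of $y$ is continuous at the switching instant. This is the constraint $Cb=0$.

**Corollary.** *For the full family, the least order of an exact gain-linear model is*

$$n^*(N)=\begin{cases}N+1,&N\le2,\\2N,&N\ge3.\end{cases}\tag{9}$$

*If $N\ge2$ and $\det\Phi_0<1$, the least order for the family of all designs with $Cb=0$ is $n^*(N-1)$.*

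*Proof.* Theorems 1 and 2 give (9), except for the lower bound when $N\le2$.

An exact model is injective. Otherwise it would accept a whole line of designs, on which some coefficient $q_i$ must vanish. By (E2), it maps the $N$-dimensional space $q_N=0$ into the multiples of $1+s^2$. Hence $N\le n-1$.

For the second statement, let $\Delta=\det\Phi_0\in(0,1)$ and $\kappa=(-1)^N\Delta$. By (1), $\chi(0)=\kappa(\mu+Cb)$, so the family is the hyperplane $\chi(0)=\kappa\mu$. On it, the Schur–Cohn step

$$\tilde\chi(z)=\frac{\chi(z)-\kappa z^N\chi(1/z)}{z}\tag{10}$$

is linear. It is injective because $\kappa^2\ne1$, so it is a bijection onto the polynomials of degree at most $N-1$.

The leading coefficient of $\tilde\chi$ is $(1-\kappa^2)\mu$. Since $|\kappa|<1$, the Schur–Cohn rule [14, Ch. X] says that $\tilde\chi$ is stable exactly when $\chi$ is. Also $\tilde\chi(-1)=-(1-\Delta)\chi(-1)$. Thus (10) identifies the exact models of the two families. □

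## 5 Approximate Models Also Multiply the Dimension

Now take the full family with $N\ge2$, and drop (E1) and (E2). Let $J=[1/4,3/4]$, the band from $\omega_s/8$ to $3\omega_s/8$. Let $\mathcal D_\omega$ be the closed disk of radius $\epsilon$ about $e^{j\pi\omega}$.

A model has *error at most $\epsilon$* if, for each $\omega\in J$:

- some design with $\mu\ne0$ has $P(j\omega)=0$, and
- every such design has a sampled-data pole in $\mathcal D_\omega$.

Thus the model can predict an oscillation at each frequency of the band, and each such prediction is nearly right.

Define

$$\delta_k=\min_r\max_{\omega\in J}|\cos\pi\omega-r(\omega^2)|,$$

where $r$ ranges over real rational functions of degree at most $k$. These absolute constants are positive and tend to zero.

**Theorem 3.** *Consider gain-linear models of the full family, and let $m=\lfloor N/2\rfloor\ge1$.*

*(a) If the error is at most $\epsilon$, where $0<\epsilon\le\delta_k/16$, then*

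$$n\ge1+(k+1)(2m-1)\Big(1-\frac{16\epsilon}{\delta_k}\Big).\tag{11}$$

*(b) For each $k\ge1$, some model of order at most $2km+1$ has error at most $2\delta_k$.*

*Proof.* (a) Write $\delta=\delta_k$ and $\ell_\omega(\chi)=P_\chi(j\omega)$. Since $\delta\le\delta_0<0.71$, one has $\epsilon<0.045$. The hypothesis gives

$$\ell_\omega(\chi)\ne0\quad\text{if }\chi\text{ has no zero in }\mathcal D_\omega.\tag{12}$$

For $\mu=0$, this follows by adding a small multiple of a design with $\mu\ne0$ and $P(j\omega)=0$.

**Step 1: test designs.** Let $f_{t,\eta}(z)=z^2-2tz+1+\eta(z^2-1)$. For $z\in\mathcal D_\omega$ and $|\eta|\le2\epsilon$, the bound $|z^{-1}-e^{-j\pi\omega}|\le1.05\epsilon$ gives

$$\Big|\frac{f_{t,\eta}(z)}{2z}-(\cos\pi\omega-t+j\eta\sin\pi\omega)\Big|\le1.2\epsilon.\tag{13}$$

Put $t=\cos\pi\omega+\tau$. Let $Q$ be the boundary of the rectangle $|\tau|\le\delta$, $|\eta|\le2\epsilon$. Since $\sin\pi\omega>0.7$, the quadratic $f=f_{t,\eta}$ has no zero in $\mathcal D_\omega$ when $(\tau,\eta)\in Q$. By (12), $\ell_\omega(f^m)\ne0$ on $J\times Q$.

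**Step 2: $\ell_\omega(f^m)$ winds $\pm m$ times along $Q$.** Fix a real polynomial $\psi$ of degree at most $N-2$ with no zero in $\mathcal D_\omega$. Consider the map $f\mapsto\ell_\omega(f\psi)$ from real polynomials of degree at most two to $\mathbf C$.

The disk misses the real axis, so by (12) the kernel contains no nonzero polynomial of degree less than two. It is therefore spanned by $(z-\lambda)(z-\bar\lambda)$ for some $\lambda\in\mathcal D_\omega$. Hence $\ell_\omega(f\psi)$ is an invertible real-linear function of $f(\lambda)$. By (13), it winds $\pm1$ times along $Q$.

Moving all $m$ factors of $f^m$ around $Q$ together is homotopic, in $Q^m$, to moving them one at a time. Each of these $m$ moves has the same cofactor $\psi$, so the winding numbers add to $\pm m$.

**Step 3: little winding occurs on the sides $\tau=\pm\delta$.** On such a side, $f/(\mp2z)$ is within $3.2\epsilon$ of $\delta$ on the disk. Its argument is thus at most $(\pi/2)(3.2\epsilon/\delta)$ in modulus.

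Put $l=\lfloor\delta/(4\epsilon)\rfloor$ and $K=\lceil m/l\rceil$. Divide the $m$ factors into $K$ blocks of size at most $l$, and move the blocks along the side one at a time. The product $\Pi$ of a block of size $l'$ stays in the convex set defined by

$$\operatorname{Re}\,[\Pi(z)/(\mp2z)^{l'}]>0\quad\text{on }\mathcal D_\omega.$$

By (12), the value of $\ell_\omega$ stays in a convex set that avoids zero, so its argument changes by less than $\pi$. Hence the argument of $\ell_\omega(f^m)$ changes by less than $\pi K$ along either side.

**Step 4: counting zeros.** Let $r$ attain $\delta_k$, and let $k'\le k$ be its degree in lowest terms. By the alternation theorem for rational approximation [15, Ch. II], $r(\omega^2)-\cos\pi\omega$ takes the values $\pm\delta$ alternately at $k+k'+2$ points of $J$. Put

$$Z_\pm(\omega)=\ell_\omega\big(f^m_{r(\omega^2),\,\pm2\epsilon}\big).$$

Between two consecutive alternation points, these two paths and the two sides of Step 3 form a loop that goes once around $Q$ in $J\times Q$. Therefore a continuous argument of $Z_+/Z_-$ starts less than $\pi K$ from $0$ and ends less than $\pi K$ from $\pm2\pi m$. So $\operatorname{Im}(Z_+\overline{Z_-})$ is not identically zero, and it has at least $2m-2K+1$ zeros strictly between the two points.

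On the other hand, $\omega^{-1}\operatorname{Im}\big(\ell_\omega(\chi_1)\overline{\ell_\omega(\chi_2)}\big)$ is a polynomial of degree at most $n-1$ in $\omega^2$. It is bilinear and antisymmetric in $\chi_1,\chi_2$. The polynomials $f^m_{t,\pm2\epsilon}$ have the same coefficient of $t^m$, so the degree in $t$ is at most $2m-1$.

Substituting $t=r(\omega^2)$ leaves at most $n-1+(2m-1)k'$ zeros in $J$. Hence

$$n-1\ge(k+k'+1)(2m-2K+1)-(2m-1)k'\ge(k+1)\big(2m-1-4(K-1)\big).$$

Finally, $K-1\le(m-1)/l\le8(m-1)\epsilon/\delta$. This gives (11).

(b) The second derivative of $\cos(\pi\sqrt t)$ is at most $\pi^4/12$ in modulus. Linear Chebyshev interpolation on $[1/16,9/16]$ gives $\delta_1\le\pi^4/768<0.13$.

If $r$ attains $\delta_k$, then $|r(\omega^2)|<0.84$ on $J$. Therefore $\theta=\arccos r(\omega^2)$ is within $2\delta_k$ of $\pi\omega$. Write

$$\phi(X)=\frac{r(-X)-1}{r(-X)+1}=\frac{\phi_1(X)}{\phi_2(X)}$$

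in lowest terms, and define

$$P(s)=\phi_2(s^2)^m\big[e(\phi(s^2))+s\,o(\phi(s^2))\big].$$

The order is at most $2km+1$. For $\omega\in J$ one has $\phi(-\omega^2)=-\tan^2(\theta/2)$. Hence $P(j\omega)=0$ exactly when $\chi(e^{j\theta})=0$. □

Let $k(\epsilon)$ be the least $k$ with $\delta_k\le\epsilon$. For $0<\epsilon,\vartheta<1$, Theorem 3 shows that the least order $n(N,\epsilon)$ with error at most $\epsilon$ satisfies

$$(1-\vartheta)(N-2)\,k(16\epsilon/\vartheta)\le n(N,\epsilon)\le N\,k(\epsilon/2)+1.\tag{14}$$

The cost of approximating the sampling effect is thus paid about once for *each* converter state.

For example, by (11) with $k=1$, error at most $\delta_1/64$ requires $n\ge3N/2-2$. A fixed number of added states, however large, cannot reach this accuracy for all $N$. The constants have not been optimized.

## 6 Illustrative Examples

**Example 1.** (*One extra state can give a false stability verdict.*) Let $N=3$ and $c=\pi/2$. With $t=w/c$, take

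$$q=4+2t-3t^2-t^3.$$

Then $P^{\rm I}=s^4+s^3+5s^2+2s+4$. Its parts $(s^2+1)(s^2+4)$ and $s(s^2+2)$ interlace, so the model is stable. However, $q$ vanishes at $t=\sqrt5-1$, which is a sampled-data pole near $-3.12$. By (9), every gain-linear model of this full family that has order below six and satisfies (E2) misjudges some design. □

**Example 2.** (*ACMC current loop with $M$ compensator poles.*) Consider a buck converter with source voltage $v_s$, inductance $L$, sensing resistance $R_s$, duty cycle $D$, and constant output voltage. Let the compensator be $H_n(s)/H_d(s)$, with

$$H_d(s)=s\prod_{i=1}^{M-1}(1+s/\omega_i),\qquad\omega_i>0,\quad M\ge2.$$

Tune the ramp slope and the numerator $H_n$, which has degree less than $M$. Here $N=M+1$. The states form a controllable chain with real eigenvalues, so the sampled pair is controllable. The family is $Cb=0$, and $\det\Phi_0=e^{-T\sum\omega_i}<1$.

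By the Corollary, the least order is three for $M=2$, so no extra state is needed in that case. It is $2M$ for $M\ge3$.

Now choose $H_n/H_d=K_c/s$ with $K_c>0$, and put $a=K_cR_sv_s/L$. Then $\dot y^0(d)=-aTD(1-D)/2$, and

$$\chi(z)=\big(\mu(z-1)^2+aTz\big)\prod_i(z-e^{-\omega_iT}).$$

This design is resonant for $\mu=aT/4$, which corresponds to the positive ramp slope $aT(1-2D+2D^2)/4$.

The waveform $y^0$ is concave on $[0,d]$ and convex on $[d,T]$, with equal values at $0$, $d$ and $T$. It therefore crosses the linear ramp exactly once, transversally. The same is true for nearby designs.

The map (10) preserves resonance. So for $M\ge4$, Theorem 2(b) gives order at least $2M$ even if the model need only be exact on these physically valid designs. □

**Example 3.** (*The four-state converter of* [1, Example 1].) The zero of the duty-cycle-to-current transfer function is not a compensator pole. Also, no two distinct eigenvalues of $A_1=A_2$ differ by a multiple of $j\omega_s$. Hence $(\Phi_0,b_0)$ is controllable. The trace of $A_1$ is negative, so $\det\Phi_0<1$.

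If the comparator may weight all four states, the least exact order is eight. If it may weight all states except the inductor current, then $Cb=0$ and the least order is six. The latter is attained by applying $P^{\rm II}$ to (10).

The lifted model of [1] uses six poles at one operating point. One gain-linear model of the same order thus gives the correct verdict for every compensator gain, compensator zero and ramp slope. If only those three quantities are tuned, six is proved sufficient but is not claimed necessary. □

## 7 Conclusion

For a controllable converter with fully tunable feedback, an exact gain-linear model needs one extra state when $N\le2$ and $N$ extra states when $N\ge3$. The obstruction is a corner of the stability region, where two poles meet at $-1$. This makes precise the explanation in [1] that pole migration defeats the lifting of a single pole. For small tolerances, approximate models obey the multiplicative bounds (14). Models that depend nonlinearly on the gains, including the lifted model, are not restricted by these results.

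These results suggest a modeling procedure. First, fix the power stage and the compensator poles, and form (2). Next, apply (10) if $Cb=0$ and $\det\Phi_0<1$. Then use $P^{\rm I}$ if the remaining degree is at most two, or with a large $c$ if Theorem 1(c) applies. Otherwise use $P^{\rm II}$, whose order cannot be reduced for a regular family containing a resonant design.
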